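# A Short Proof of Orlin's Knapsack/Partition Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of $b$ identical objects is to be split into subgroups with sizes between $\ell$ and $u$ at least total cost, where a subgroup of size $j$ costs $c(j)$. Orlin showed that $O(\log u)$ steps suffice when $c$ is convex, and that $O(K)$ steps suffice when $c$ is concave, where $K=\min(\ell,\ b/u,\ b/\ell-b/u,\ u-\ell)$. A step is an arithmetic operation, a comparison or an evaluation of $c$. We derive each theorem from a formula for the least cost of a partition into $M$ subgroups. In the concave case a single scan attains all four bounds, in place of Orlin's two algorithms. A separate, Euclidean argument then lowers $O(K)$ to $O(\log(2+K))$.

---

Let $b$ and $\ell\le u$ be positive integers. We wish to split $b$ objects into subgroups with sizes in $\{\ell,\dots,u\}$, paying a real cost $c(j)$ for each subgroup of size $j$. With $x_j$ counting the subgroups of size $j$, this is the knapsack problem

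$$
\text{Minimize }\sum_{j=\ell}^{u}c(j)x_j\quad\text{subject to}\quad\sum_{j=\ell}^{u}jx_j=b,\qquad x_j\ge0\text{ integer}.\tag{P}
$$

Dynamic programming handles arbitrary costs in $O(ub)$ steps. Orlin [6], extending work of Chand [1] on lot sizing, proved two theorems for special costs. If $c$ is convex, one of two explicit partitions is optimal, and it can be found in $O(\log u)$ steps. If $c$ is strictly concave, P can be solved in $O(K)$ steps, where

$$K=\min(\ell,\ b/u,\ b/\ell-b/u,\ u-\ell).$$

This note gives shorter, self-contained proofs of both (Theorems 1 and 2), with no assumption of strictness. All comparisons refer to the working-paper version of [6], whose proofs are the simplest earlier ones known to us.

For convex costs, Orlin uses a perturbation of $c$, basic solutions of a linear program, convexity of its parametric value, and a separate lemma for the binary search. We use Jensen's inequality and one derivative.

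For concave costs, he designs two algorithms, each giving two of the four bounds. They depend on a four-way classification of optimal solutions (his Lemma 5) and on estimates for two search ranges (his Lemma 6). We need neither lemma. The least cost with $M$ subgroups is a linear function of $M$ plus a periodic, piecewise concave one, so it suffices to inspect the ends of the pieces within one period. Counting the pieces gives all four bounds.

Several ingredients are old. The optimal partitions for fixed $M$ are those of [6], and are the familiar extremes in the majorization order [5]. Lower bounds from periodic subadditive functions go back to Gomory [2]. Periodicity and piecewise concavity express the same exchanges that Orlin uses in his Lemmas 6 and 5. The simplification comes from reading both properties off one formula and using them in one algorithm.

Orlin also asked whether the concave case can be solved in a number of steps polynomial in $\log b$. The last section shows that it can. That section is not needed for Theorems 1 and 2.

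Throughout, a step is an arithmetic operation (including rounding), a comparison or an evaluation of $c$. Only the nonzero $x_j$ are reported, and $O(T)$ means $O(1+T)$. The case $\ell=u$ is trivial, so we assume $d=u-\ell\ge1$. We extend $c$ from the integers to $[\ell,u]$ by linear interpolation, which preserves convexity and concavity.

A partition into $M$ subgroups exists exactly when $b/u\le M\le b/\ell$. We call such an integer $M$ *admissible*, and write $z(M)$ for the least cost of a partition into $M$ subgroups. Feasibility of P can thus be tested in $O(1)$ steps, and we assume it from now on.

## The Convex Case

For admissible $M$, put $t=\lfloor b/M\rfloor$. The *balanced partition* into $M$ subgroups has $(t+1)M-b$ subgroups of size $t$ and $b-tM$ of size $t+1$. The second number is zero if $t=u$.

**LEMMA 1.** *If $c$ is convex and $M$ is admissible, then $z(M)=Mc(b/M)$, and the balanced partition attains this cost.*

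**PROOF.** The mean subgroup size is $b/M$, so every partition into $M$ subgroups costs at least $Mc(b/M)$ by Jensen's inequality. Equality holds for the balanced partition, because its sizes lie in an interval on which $c$ is linear. □

**LEMMA 2.** *Let $c$ be convex, and let $r$ minimize $h(s)=c(s)/s$ over the integers of $[\ell,u]$. Then $h$ is nonincreasing on $[\ell,r]$ and nondecreasing on $[r,u]$. Such an $r$ can be found in $O(\log d)$ steps.*

**PROOF.** On the interval $(j,j+1)$ we have $h'(s)=D_j/s^2$, where $D_j=jc(j+1)-(j+1)c(j)$. By convexity,

$$D_j-D_{j-1}=j\,[\,c(j+1)-2c(j)+c(j-1)\,]\ge0\qquad(\ell<j<u).$$

So $h$ strictly decreases, then is constant, then strictly increases. Any of these phases may be absent, and the changes occur at integers. This proves the first claim. Binary search finds the least $j$ with $D_j\ge0$, which is a minimizer. If there is no such $j$, then $u$ is a minimizer. □

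**THEOREM 1** (Orlin). *Let P be feasible with $c$ convex. Let $r$ minimize $c(j)/j$ over $j=\ell,\dots,u$, and put $M'=\lfloor b/r\rfloor$. For some admissible $M\in\{M',M'+1\}$, the balanced partition into $M$ subgroups is optimal. Hence P can be solved in $O(\log(u-\ell))$ steps.*

**PROOF.** By Lemma 1, $z(M)=b\,h(b/M)$. By Lemma 2, the right side, as a function of real $M\in[b/u,b/\ell]$, is nonincreasing up to $b/r$ and nondecreasing afterwards. Its minimum over the admissible integers is therefore attained at $M'$ or $M'+1$. Once $r$ is known, these two candidates are tested and compared in $O(1)$ steps. □

## The Concave Case

Let $\alpha s+\beta$ be the line that agrees with $c(s)$ at $s=\ell$ and $s=u$, and put

$$g(y)=c(\ell+y)-\alpha(\ell+y)-\beta\qquad(0\le y\le d).$$

Since $g(0)=g(d)=0$, we may extend $g$ to the real line with period $d$. If $c$ is concave, then $g$ is concave between any two consecutive multiples of $d$.

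For admissible $M$, write $b-\ell M=qd+p$ with $q$ an integer and $0\le p<d$. To form the *greedy partition*, start with $M$ subgroups of size $\ell$ and enlarge $q$ of them to size $u$. If $p>0$, enlarge one more to size $\ell+p$. There are enough subgroups because $0\le b-\ell M\le Md$.

**LEMMA 3.** *If $c$ is concave and $M$ is admissible, then*

$$z(M)=\alpha b+\beta M+g(b-\ell M),\tag{1}$$

*and the greedy partition attains this cost.*

**PROOF.** We first check that $g(y)+g(y')\ge g(y+y')$ for all $y,y'$. By periodicity we may take $y,y'\in[0,d]$. Move the two points apart, keeping their sum fixed, until one of them is $0$ or $d$. By concavity, the sum of their $g$-values does not increase. At the end one value is $0$, and the other is $g(y+y')$ by periodicity.

A partition with sizes $\ell+y_1,\dots,\ell+y_M$ costs $\alpha b+\beta M+\sum_i g(y_i)$. By the inequality just proved,

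$$\sum_i g(y_i)\ \ge\ g\Big(\sum_i y_i\Big)=g(b-\ell M).$$

For the greedy partition, both sides equal $g(p)$. □

**THEOREM 2** (Orlin). *If $c$ is concave, then P can be solved in $O(K)$ steps, where $K=\min(\ell,\ b/u,\ b/\ell-b/u,\ u-\ell)$.*

**PROOF.** By (1), increasing $M$ by $d$ changes $z$ by $\beta d$. So we need only keep the $d$ smallest admissible integers if $\beta\ge0$, and the $d$ largest otherwise. If there are fewer than $d$, we keep them all. Let the integers kept be $M_0,\dots,M_1$, and put $n=M_1-M_0$. Then

$$n\le\min(d,\ b/\ell-b/u),\qquad \ell n/d\le\min(\ell,\ b/u),\tag{2}$$

where the second inequality is the first multiplied by $\ell/d$.

Cut $M_0,\dots,M_1$ into maximal runs on which $q(M)=\lfloor(b-\ell M)/d\rfloor$ is constant. By (1), $z$ is concave on each run, so its minimum on the run is attained at an end.

There are at most $n+1$ runs. Since $q$ is nonincreasing, there are also at most $q(M_0)-q(M_1)+1\le \ell n/d+2$. By (2), there are thus at most $K+2$ runs.

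The run that starts at $M$ ends at $\min\big(M_1,\ \lfloor(b-d\,q(M))/\ell\rfloor\big)$. We can therefore go through the runs and evaluate (1) at both ends of each, in $O(1)$ steps per run. The greedy partition for the best $M$ found is optimal. □

## The Concave Case in Logarithmic Time

The scan can be accelerated by a recursion that follows Euclid's algorithm. The technique is not new. Continued fractions were applied to the two-variable knapsack problem by Hirschberg and Wong [4], and to convex hulls of planar lattice sets by Harvey [3] and Roussillon [7]. Recursing on the points where a progression of residues wraps around is folklore. We prove the version that we need.

**LEMMA 4.** *Let $n\ge0$, $0\le a<m$ and $0\le e<m$ be integers, and put $\rho(k)=(e+ak)\bmod m$. In $O(\log(2+an/m))$ steps one can list a set $S\subseteq\{0,\dots,n\}$ that contains, for every real $\lambda$ and every $\mu\ge0$, a minimizer of $f(k)=\lambda k+\mu\rho(k)$ over $\{0,\dots,n\}$.*

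**PROOF.** Put $0$ and $n$ in $S$. Call $k\in\{1,\dots,n\}$ a *wrap* if $\rho(k)<\rho(k-1)$. The increment $f(k)-f(k-1)$ is $\lambda+\mu a-\mu m$ at a wrap and $\lambda+\mu a$ elsewhere. If $\lambda+\mu a\le0$, then $n$ is a minimizer. It remains to cover the case $\lambda+\mu a>0$, in which every minimizer is $0$ or a wrap.

There are $w=\lfloor(e+an)/m\rfloor$ wraps. If $w=0$, we stop. Otherwise $a\ge1$, and we number the wraps $k_0,\dots,k_{w-1}$ from last to first. Then $k_i$ is the least $k$ with $e+ak\ge(w-i)m$. Writing $\rho'(i)=(e-wm+mi)\bmod a$, we obtain

$$\rho(k_i)=\rho'(i),\qquad k_i=\frac{(w-i)m-e+\rho'(i)}{a}.\tag{3}$$

Up to an additive constant, $f(k_i)$ therefore equals

$$-\frac{\lambda m}{a}\,i+\frac{\lambda+\mu a}{a}\,\rho'(i).$$

The last coefficient is positive, so this is a problem of the same form, with

$$n'=w-1,\qquad m'=a,\qquad a'=m\bmod a,\qquad e'=(e-wm)\bmod a.$$

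These data do not depend on $\lambda$ or $\mu$. We compute their set $S'$ recursively, and add $k_i$ to $S$ for each $i\in S'$.

Since $e<m$, we have $n'\le an/m$, that is, $n'/m'\le n/m$. So a level of the recursion with modulus $\tilde m$ has range $\tilde n\le\tilde m\,n/m$, and it is the last level if this bound is below $1$. The successive moduli $a,\ m\bmod a,\dots$ are Euclidean remainders, which at least halve every two levels. Hence there are $O(\log(2+an/m))$ levels.

Each level supplies at most two candidates. By (3), the pair $(k_i,\rho(k_i))$ is an affine function of $(i,\rho'(i))$. By composing these affine maps as we descend, we translate each candidate to its original index in $O(1)$ steps. □

**THEOREM 3.** *If $c$ is concave, then P can be solved in $O(\log(2+K))$ steps, and in particular in $O(\log b)$ steps.*

**PROOF.** Take $M_0$, $M_1$ and $n$ as in the proof of Theorem 2. Let $M^*$ minimize $z$ on $\{M_0,\dots,M_1\}$, and put $R(M)=(b-\ell M)\bmod d$. On $[0,d]$ the function $g$ is concave and piecewise linear, so it has a supporting line at $R(M^*)$, say of slope $\sigma$. By (1),

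$$z(M)-z(M^*)\le\beta(M-M^*)+\sigma\big(R(M)-R(M^*)\big).$$

Thus every minimizer of $\beta M+\sigma R(M)$ on $\{M_0,\dots,M_1\}$ also minimizes $z$.

With $a=\ell\bmod d$ and $0\le k\le n$, we have

$$
\begin{aligned}
R(M_1-k)&=(b-\ell M_1+ak)\bmod d,\\
R(M_0+k)&=d-1-\big((\ell M_0-b-1+ak)\bmod d\big).
\end{aligned}
$$

Up to an additive constant, the first substitution puts $\beta M+\sigma R(M)$ in the form of Lemma 4, with $m=d$, when $\sigma\ge0$. The second does so when $\sigma<0$.

We apply Lemma 4 to both substitutions, which requires no knowledge of $\sigma$. We then evaluate (1) at all the resulting values of $M$ and return the greedy partition for the best one. The time bound follows because $an/d\le\min(n,\ \ell n/d)\le K$ by (2), and $K\le b$. □
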